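\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newcommand{\M}{\mathsf M}
\newcommand{\B}{\mathsf B}
\newcommand{\EE}{\mathbf E}
\newcommand{\PP}{\mathbf P}

\begin{document}
\title{Error versus Reported Bound in Steady-State Distributed Kalman Filtering: A Sharp Trade-off for Extended State Integrator Chains on a Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether a distributed filter can be accurate and also report a useful bound on its own error. The plant consists of two integrator chains of extended order $m$, driven by uncertain dynamics with bounded increments and measured by two sensors that are $d$ hops apart. We consider linear prediction--update--fusion filters that propagate one covariance bound per node without using cross-correlations. It is proven that a reported bound $\B$ forces a worst-case mean square error of order at least $(d+d^2/\ln(d+\B))^{2m}$. This holds on any tree for constant gains, fusion matrices and bounds. It also holds on any graph for time-varying gains, if the bounds are fused by covariance intersection with fixed reversible weights. On a line, the extended state distributed Kalman filter attains this order for every budget $\B$ above a fixed power of $d$, by tuning its inflation parameter alone. In these two classes, the optimal error $d^{2m}$ thus requires an exponentially large bound, while a polynomial bound squares the error up to logarithms. On the line, weights of period two remove the trade-off.
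\end{abstract}

\section{Introduction}

State estimation over sensor networks supports tasks such as tracking and monitoring, in which a node has to act on a state that it cannot measure. Such a node needs an estimate and some indication of how far it can be trusted. A centralized Kalman filter delivers both. In a peer-to-peer network the correlations between the errors of different nodes are unknown, so the error covariance is usually replaced by a recursively computed upper bound.

The standard tool for this purpose is covariance intersection (CI) \cite{Julier}. Boundedness of CI-based filters under collective observability was established in \cite{Battistelli}, and extended to time-varying systems and networks in \cite{HeCons,Revisited}. In \cite{Qian}, the bounds were shown to converge for time-invariant systems, and the true steady-state covariance was expressed through a Lyapunov equation. These results analyze given filters. They do not say how small the error and the bound can be made together.

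For systems with nonlinear uncertain dynamics, \cite{Bai} appended the uncertain term to the state and inflated the predicted covariance by a factor $1+\theta$. He, Zhang, Xue and Fang \cite{Source} combined this idea with CI in the extended state distributed Kalman filter (ESDKF). Their two results are that each node obtains a real-time bound with which to assess its accuracy, and that this bound remains finite for every $\theta>0$. The sequel \cite{Sequel} chooses $\theta$ online so as to minimize the trace of the predicted bound. Neither work determines how much the bound can be reduced, or what a reduction does to the true error. The closest lower bound known to us is the quadratic convergence time of memoryless averaging on a line \cite{Olshevsky}. That obstruction does not apply directly, because matrix weights can carry different state components in opposite directions at linear speed.

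In this paper, we settle the question for two-axis integrator chains, the type of plant simulated in \cite{Source}. There are two main contributions. First, we prove a lower bound on the true error in terms of the reported bound. For constant designs on a tree, it covers every linear fusion rule that is valid under unknown correlations. For fixed reversible CI weights, it covers time-varying gains and inflation parameters. Second, we prove that on a line the ESDKF meets this lower bound up to a constant, from polynomially large to exponentially large reported bounds. Within these classes, the pessimism of the ESDKF is therefore necessary for its accuracy. We also show that switching weights escape the lower bound.

Section II formulates the problem, and Section III states the results. Section IV specializes them to planar tracking, and Section V concludes. All proofs are in the appendices.

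\subsection{Notations}
The Euclidean norm is $|x|$, the $l$th component of $x$ is $x(l)$, and $e_l$ is the $l$th unit vector. We write $\|x\|_\Omega^2=x^T\Omega x$, and $\|\cdot\|$ is the spectral norm. The letters $c,C,C_1,\dots$ denote positive constants that depend only on $m$ unless stated otherwise; $c$ and $C$ may change from line to line. The relation $f\asymp g$ means $cg\le f\le Cg$.

\section{Preliminaries and Problem Formulation}

\subsection{Preliminaries in Graph Theory}
The network is a finite connected undirected graph. The set $\mathcal N_i$ consists of node $i$ and its neighbors. Fixed weights are given by a row stochastic matrix $\mathcal A=[a_{i,j}]$ with $a_{i,j}>0$ exactly when $j\in\mathcal N_i$. They are \emph{reversible} if $\pi_ia_{i,j}=\pi_ja_{j,i}$ for some positive vector $\pi$. Symmetric weights, equal-neighbor weights and all fixed weights on a tree are reversible. The \emph{line} has nodes $0,\dots,d$ and edges $\{i,i+1\}$. Its \emph{standard weights} are $1/4$ on every edge, with the remainder on the diagonal.

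\subsection{Problem Formulation}
Fix $m\ge2$, and let $J$ be the $m\times m$ matrix with ones on the superdiagonal and zeros elsewhere. The plant has two axes. Each is a chain of $m-1$ integrators driven by one component of the uncertain dynamics $F_k$. Appending that component to its axis and putting $u_k=F_{k+1}-F_k$ gives the extended system
\begin{equation}\label{sys}
X_{k+1}=AX_k+Du_k+\omega_k,\qquad A=I_2\otimes(I_m+J),\quad D=I_2\otimes e_m .
\end{equation}
The first component of an axis is called its position. Two nodes, labeled $0$ and $d$, are at graph distance $d\ge2$. They measure $y_{k,i}=H_iX_k+v_{k,i}$, where $H_0$ selects the position of the first axis and $H_d$ that of the second. At the other nodes, $H_i=0$ and $y_{k,i}=0$.

\begin{assum}\label{noise}
The initial state is zero. The noises $\omega_k$ and $v_{k,i}$ have zero mean and are mutually uncorrelated, also across time. Moreover,
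\[
E\{\omega_k\omega_k^T\}\le Q=I_2\otimes\mathrm{diag}(I_{m-1},0),\qquad E\{v_{k,i}^2\}\le1,\qquad E\{u_k^2(j)\}\le1\quad(j=1,2).
\]
\end{assum}

This is an instance of the model in \cite{Source}, with $A$ nonsingular and the system collectively observable. Our upper bounds allow $u_k$ to depend on the state and the noises in any way. Our lower bounds use only deterministic $u_k$ and zero noise; adding independent noise can only increase the errors below.

The nominal model of $F_k$ is taken to be zero. The filter structure of \cite{Source} then reads
\begin{equation}\label{stru}
\bar X_{k,i}=A\hat X_{k-1,i},\qquad
\tilde X_{k,i}=\bar X_{k,i}+K_{k,i}(y_{k,i}-H_i\bar X_{k,i}),\qquad
\hat X_{k,i}=\sum_{j\in\mathcal N_i}W_{k,i,j}\tilde X_{k,j},
\end{equation}
with $\hat X_{0,i}=0$. A \emph{design} consists of deterministic matrices $K_{k,i}$, $W_{k,i,j}$ and deterministic positive definite bounds $\bar P_{k,i}$, $\tilde P_{k,i}$, $P_{k,i}$ for the three steps. It is \emph{constant} if none of these depends on $k$.

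\begin{assum}\label{sound}
For all $k$ and $i$,
\begin{equation}\label{c12}
\bar P_{k,i}\ge AP_{k-1,i}A^T,\qquad
\tilde P_{k,i}\ge(I-K_{k,i}H_i)\bar P_{k,i}(I-K_{k,i}H_i)^T+K_{k,i}K_{k,i}^T .
\end{equation}
Also, whenever random vectors $\varepsilon_j$ satisfy $E\{\varepsilon_j\varepsilon_j^T\}\le\tilde P_{k,j}$, the vector $\varepsilon=\sum_{j\in\mathcal N_i}W_{k,i,j}\varepsilon_j$ satisfies $E\{\varepsilon\varepsilon^T\}\le P_{k,i}$.
\end{assum}

Assumption \ref{sound} is necessary if each step is to turn valid bounds into valid bounds without knowledge of the cross-correlations. By the Cauchy--Schwarz inequality, its last part follows from the \emph{CI inequality}
\begin{equation}\label{ci}
P_{k,i}\ge\sum_{j\in\mathcal N_i}a_{i,j}^{-1}W_{k,i,j}\tilde P_{k,j}W_{k,i,j}^T .
\end{equation}
The assumption is more general than \eqref{ci}, since CI can be suboptimal for three or more estimates \cite{Ajgl}.

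For the system \eqref{sys}, the ESDKF \cite[Table I]{Source} is the design
\begin{equation}\label{esdkf}
\begin{aligned}
&\bar P_{k,i}=(1+\theta)AP_{k-1,i}A^T+Q_\theta, && Q_\theta=Q+8(1+\theta^{-1})DD^T,\\
&K_{k,i}=\bar P_{k,i}H_i^T(H_i\bar P_{k,i}H_i^T+1)^{-1}, && \tilde P_{k,i}=(I-K_{k,i}H_i)\bar P_{k,i},\\
&P_{k,i}^{-1}=\textstyle\sum_ja_{i,j}\tilde P_{k,j}^{-1}, && W_{k,i,j}=a_{i,j}P_{k,i}\tilde P_{k,j}^{-1}.
\end{aligned}
\end{equation}
It satisfies \eqref{c12} and \eqref{ci}. By \cite[Theorems 1 and 2]{Qian}, such a recursion converges to a unique fixed point when the system matrix is invertible, the system is collectively observable, the noise matrices are positive definite and the weights are primitive. This applies here with $\sqrt{1+\theta}A$ and $Q_\theta\ge I$. We call the resulting constant design the \emph{steady-state ESDKF}.

Our objective is to find how small the true error and the reported bound,
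\[
\M=\max_i\limsup_{k\to\infty}\ \sup E\{|\hat X_{k,i}-X_k|^2\},\qquad
\B=\max_i\limsup_{k\to\infty}\ \mathrm{tr}(P_{k,i}),
\]
can be made simultaneously. The supremum is over all disturbances satisfying Assumption \ref{noise}.

\section{Main Results}

We begin with the lower bound.

\begin{thm}\label{lower}
Let Assumptions \ref{noise} and \ref{sound} hold, and suppose that either
\begin{itemize}
\item[(a)] the graph is a tree and the design is constant, or
\item[(b)] the graph is arbitrary and \eqref{ci} holds with fixed reversible weights.
\end{itemize}
Then
\begin{equation}\label{main}
\M\ge\max\left\{\frac dm,\ \frac{d^2}{300\,m^2\ln(d+\B)}\right\}^{2m}.
\end{equation}
\end{thm}

The first term in \eqref{main} is the cost of the communication delay, and it applies to every design. The second says that a filter with a small reported bound behaves as if its data were about $d^2/\ln\B$ steps old. Case (a) leaves the gains and fusion matrices free, and it includes any steady state of a filter with optimized CI weights. Case (b) includes the online choice of $\theta$ in \cite{Sequel}, with exact communication and fixed reversible weights.

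The next theorem shows that the ESDKF already achieves what Theorem \ref{lower} permits.

\begin{thm}\label{upper}
Under Assumption \ref{noise}, consider the line with standard weights, and let $d^{-2}\le\theta\le1$. The steady-state ESDKF satisfies
\[
\B\le C\theta^{-2m}e^{Cd\sqrt\theta},\qquad \M\le C\big(d/\sqrt\theta\big)^{2m}.
\]
\end{thm}

The second estimate cannot be deduced from the first, which is larger by an exponential factor. Together, the two theorems give the trade-off up to constants.

\begin{cor}\label{front}
Under Assumption \ref{noise}, consider the designs on the line that are covered by Theorem \ref{lower}.
\begin{itemize}
\item[(i)] There is $C_0$ such that, for every $s\ge C_0\ln d$,
\[
\inf\{\M:\ \B\le e^s\}\asymp(d+d^2/s)^{2m}.
\]
This order is attained by the steady-state ESDKF with standard weights and $\sqrt\theta\asymp\min\{1,s/d\}$.
\item[(ii)] For $(\ln d/d)^2\le\theta\le1$, that filter has $\M\asymp(d/\sqrt\theta)^{2m}$ and $\ln(d+\B)\asymp d\sqrt\theta$.
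\item[(iii)] Fix $\gamma>0$. There is $c=c(m,\gamma)>0$ such that, for all large $d$, the inequality $\M\le\gamma d^{2m}$ implies $\B\ge e^{cd}$, and the inequality $\B\le d^\gamma\M$ implies $\M\ge c(d^2/\ln d)^{2m}$.
\end{itemize}
\end{cor}

By (iii), if the reported bound describes the true error even to within a polynomial factor, then the error is nearly the square of the best possible one.

Time invariance, of the design in (a) and of the weights in (b), cannot be dropped. Let $\Pi_k$ be the permutation matrix that exchanges nodes $i$ and $i+1$ for every $0\le i<d$ with the parity of $k$.

\begin{prop}\label{switch}
Under Assumption \ref{noise}, the ESDKF on the line with $\theta=1/d$ and weights $\mathcal A_k=(1-1/d)\Pi_k+I/d$ has $\M\asymp\B\asymp d^{2m}$.
\end{prop}

These weights have period two and are jointly strongly connected, so they are allowed in \cite{Source}. The idea of exchanging estimates comes from the gossip filter of \cite{Kar}, and the gain from persistent motion along a line is familiar from \cite{Diaconis}. The proposition is included to mark the scope of Theorem \ref{lower}.

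\section{An Illustrative Example}

The plant simulated in \cite{Source} is a planar target with uncertain acceleration. After rescaling its components, it has the dynamics \eqref{sys} with $m=3$. Place one position sensor at each end of a line, and use the noise bounds of Assumption \ref{noise}. Table \ref{tab} lists the resulting orders. They follow from Corollary \ref{front} and Proposition \ref{switch} and are not simulation results. The constants have not been optimized, so the table describes large networks.

\begin{table}[h]
\centering
\caption{Orders of the true error and the reported bound of the ESDKF for $m=3$}\label{tab}
\begin{tabular}{llll}
\hline\hline
Weights & $\theta$ & $\M$ & $\B$\\
\hline
standard & $0.1$, as in \cite{Source} & $d^6$ & $e^{\Theta(d)}$\\
standard & $1/d$ & $d^9$ & $e^{\Theta(\sqrt d)}$\\
standard & $(\ln d/d)^2$ & $d^{12}/\ln^6d$ & $d^{\Theta(1)}$\\
period two & $1/d$ & $d^6$ & $d^6$\\
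\hline
\end{tabular}
\end{table}

Along the first three rows, the reported bound improves while the true error gets worse. Tuning $\theta$ by the reported bound would rank these three filters in the wrong order.

\section{Conclusion}

The relation between the true error and the reported covariance bound was studied for two-axis integrator chains with uncertain dynamics. A lower bound was proven for constant designs on trees and for CI with fixed reversible weights. On a line, the ESDKF was shown to attain it up to constants for every budget above a fixed power of $d$. To improve on this order, one must leave these classes, for example by switching the weights. The sharp trade-off for other plants and graphs is not determined here.

\appendices

\section{Proof of Theorem \ref{lower}}

We repeatedly use the following fact. If $\Sigma,\Sigma_l>0$ and $\Sigma\ge\sum_lL_l\Sigma_lL_l^T$, then
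\begin{equation}\label{cs}
\Big\|\sum_lL_lx_l\Big\|^2_{\Sigma^{-1}}\le\sum_l\|x_l\|^2_{\Sigma_l^{-1}},
\end{equation}
because the block row with blocks $\Sigma^{-1/2}L_l\Sigma_l^{1/2}$ has norm at most one.

\begin{lem}\label{step}
Let $V_{k,i}=\|\hat X_{k,i}\|^2_{P_{k,i}^{-1}}$. Under Assumption \ref{sound}, for all values of the previous estimates and the measurements,
\[
V_{k,i}\le\max_{j\in\mathcal N_i}\,(V_{k-1,j}+y_{k,j}^2).
\]
Under \eqref{ci}, the maximum can be replaced by the average with weights $a_{i,j}$.
\end{lem}
\begin{proof}
By \eqref{c12} and \eqref{cs}, $\|\tilde X_{k,j}\|^2_{\tilde P_{k,j}^{-1}}\le V_{k-1,j}+y_{k,j}^2$. Let $\rho^2$ be the largest right side over $j\in\mathcal N_i$. If $\rho>0$, apply Assumption \ref{sound} to $\varepsilon_j=\pm\tilde X_{k,j}/\rho$ with one common random sign. This gives $\hat X_{k,i}\hat X_{k,i}^T\le\rho^2P_{k,i}$, that is, $V_{k,i}\le\rho^2$. The case $\rho=0$ is trivial. Under \eqref{ci}, use \eqref{cs} for the fusion step instead.
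\end{proof}

The next lemma says that one set of scalar weights cannot transmit well in both directions.

\begin{lem}\label{twoway}
Let $\ell\ge2$ and $0<\epsilon\le1$. Let $f_0,\dots,f_\ell$ and $g_0,\dots,g_\ell$ be nonnegative, with $f_\ell\le f_{\ell-1}$ and $g_0\le g_1$. Suppose that for each $0<i<\ell$ there is $\alpha_i\in[0,1]$ with
\[
(1+\epsilon)f_i\le\alpha_if_{i-1}+(1-\alpha_i)f_{i+1},\qquad
(1+\epsilon)g_i\le\alpha_ig_{i-1}+(1-\alpha_i)g_{i+1}.
\]
Then $f_\ell g_0\le\epsilon^{-1}e^{-(\ell-2)\sqrt\epsilon}f_0g_\ell$.
\end{lem}
\begin{proof}
We may assume $f_\ell g_0>0$. Induction from the two ends shows that $f$ is nonincreasing, $g$ is nondecreasing and $0<\alpha_i<1$. Put $\phi_i=f_{i-1}/f_i\ge1$, $\psi_i=g_i/g_{i-1}\ge1$ and $r(\phi)=\epsilon+1-1/\phi$. The hypotheses imply
\[
\alpha_i(\phi_i-1)\ge(1-\alpha_i)r(\phi_{i+1}),\qquad
(1-\alpha_i)(\psi_{i+1}-1)\ge\alpha_ir(\psi_i).
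\]
Multiply all these inequalities, cancel the weights, and use $r(\phi_\ell)r(\psi_1)\ge\epsilon^2$. This yields
\[
\epsilon^2\le(\phi_1-1)(\psi_\ell-1)\prod_{i=2}^{\ell-1}\frac{\phi_i-1}{r(\phi_i)}\cdot\frac{\psi_i-1}{r(\psi_i)}.
\]
For $\phi\ge1$, let $x=1-1/\phi\le\ln\phi$. Since $\epsilon/(x+\epsilon)+(x+\epsilon)\ge2\sqrt\epsilon$,
\[
\frac{\phi-1}{r(\phi)}=\phi\Big(1-\frac{\epsilon}{x+\epsilon}\Big)\le\phi\,e^{x+\epsilon-2\sqrt\epsilon}\le\phi^2e^{-\sqrt\epsilon}.
\]
Hence $\epsilon\le e^{-(\ell-2)\sqrt\epsilon}\prod_{i=1}^\ell\phi_i\psi_i$. The product equals $f_0g_\ell/(f_\ell g_0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We may assume $\M<\infty$. Put $\tau=\M^{1/(2m)}$ and $s=\ln(d+\B)>\ln2$. All noises are zero in this proof.

\emph{The delay term.} Call the following input a ramp of length $t$: on the first axis, $u$ is zero before time $k-t$ and one from then on, while the second axis is at rest. The first position at time $k-t+l$ is $\binom lm$, which vanishes for $l<m$. The estimate $\hat X_{k,d}$ involves $y_{j,0}$ only for $j\le k-d+1$. It is therefore zero for $t=d+m-2$, and $\tau^m\ge\binom{d+m-2}{m}\ge(d/m)^m$. It remains to prove the second term when $\B<\infty$.

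\emph{Case (a), Step 1: exponential inputs.} If $s>d/(16m)$, the delay term dominates in \eqref{main}. So assume that
\[
\epsilon=(16ms/d)^2\le1,
\]
which implies $d\ge8$. By Lemma \ref{step}, the unforced filter is nonexpansive in the norm $\max_i\|\hat X_i\|_{P_i^{-1}}$, so its spectral radius is at most one. Fix a real $z\ge\sqrt{1+\epsilon}$. For $w\in\mathbb R^2$, the inputs $y_{k,0}=w(1)z^k$ and $y_{k,d}=w(2)z^k$ then have a unique response of the form $\hat X_{k,i}=z^k\xi_i(w)$, with $\xi_i$ real and linear in $w$. Let $q_i(w)=\|\xi_i(w)\|^2_{P_i^{-1}}$. Lemma \ref{step} gives
\begin{equation}\label{glob}
\max_iq_i(w)\le\frac{|w|^2}{1-z^{-2}}\le\frac{2|w|^2}{\epsilon}.
\end{equation}
It also gives a maximum principle. Let $U$ be a set of nodes, none of which equals or is adjacent to a node with nonzero input, and let $\partial U$ be the set of its outside neighbors. Then $\max_Uq_i(w)\le z^{-2}\max_{U\cup\partial U}q_i(w)$, and therefore
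\begin{equation}\label{maxp}
(1+\epsilon)\max_{i\in U}q_i(w)\le\max_{i\in\partial U}q_i(w).
\end{equation}

\emph{Step 2: reduction to scalar weights.} Label the path between the sensors $0,1,\dots,d$. Let $U_i$ be the set of nodes whose nearest node on this path is $i$. Since the graph is a tree, \eqref{maxp} with $U=U_i$ gives
\[
(1+\epsilon)q_i(w)\le\max\{q_{i-1}(w),q_{i+1}(w)\}\qquad(2\le i\le d-2,\ w\in\mathbb R^2).
\]
Yuan's lemma \cite{Yuan} states that, if the maximum of two real quadratic forms is nonnegative everywhere, then some convex combination of them is positive semidefinite. Applied to the forms $q_{i\pm1}-(1+\epsilon)q_i$, it provides $\alpha_i\in[0,1]$, independent of $w$, with
\[
(1+\epsilon)q_i\le\alpha_iq_{i-1}+(1-\alpha_i)q_{i+1}.
\]
Put $f_i=q_i(e_1)$ and $g_i=q_i(e_2)$. Taking $U=U_d$ and $U=U_{d-1}\cup U_d$ in \eqref{maxp} shows $f_d\le f_{d-1}\le f_{d-2}$. Likewise, $g_0\le g_1\le g_2$. Lemma \ref{twoway} on the nodes $1,\dots,d-1$, together with \eqref{glob}, gives
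\[
f_dg_0\le4\epsilon^{-3}e^{-(d-4)\sqrt\epsilon}.
\]
Let $G_1$ be the transfer function from $y_{\cdot,0}$ to the estimate of the first position at node $d$. Let $G_2$ be that from $y_{\cdot,d}$ to the estimate of the second position at node $0$. Then $G_1(z)^2\le\B f_d$ and $G_2(z)^2\le\B g_0$. Using $d-4\ge d/2$ and $2\epsilon^{-3/2}\le d^3$, we obtain
\begin{equation}\label{small}
|G_1(z)G_2(z)|\le\B d^3e^{-d\sqrt\epsilon/4}\le e^{4s-4ms}\le e^{-2ms}\qquad\text{for all real }z\ge\sqrt{1+\epsilon}.
\end{equation}

\emph{Step 3: from attenuation to error.} The transfer function from $u(j)$ to the corresponding position error is, up to sign, $z^{-m}(1-G_j(z))(1-z^{-1})^{-m}$. Every deterministic input bounded by one is admissible, so its impulse response has absolute sum at most $\tau^m$. Hence $G_j$ is analytic in $|z|>1$ and continuous on $|z|\ge1$, and
\[
|1-G_j(e^\zeta)|\le\tau^m|1-e^{-\zeta}|^m\le(\tau|\zeta|)^m\qquad(\mathrm{Re}\,\zeta\ge0).
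\]
Define
\[
\Psi(\zeta)=\frac{G_1(e^\zeta)G_2(e^\zeta)}{(1+\tau\zeta)^{2m}}.
\]
Since $m\ge2$, we have $1+(\tau|\zeta|)^m\le(1+\tau^2|\zeta|^2)^{m/2}\le|1+\tau\zeta|^m$. Thus $|\Psi|\le1$ on the closed right half-plane. Also,
\[
|\Psi(1/(2\tau))|\ge(1-2^{-m})^2(2/3)^{2m}\ge4^{-m}.
\]
By \eqref{small}, $|\Psi|\le e^{-2ms}<4^{-m}$ on $[\epsilon/2,\infty)$. In particular, $\tau\epsilon>1$.

The function $\Psi(\frac\epsilon2\sin\varphi)$ is bounded and continuous on the strip $0\le\mathrm{Re}\,\varphi\le\pi/2$, and analytic inside. Its modulus is at most $1$ on the left edge. It is at most $e^{-2ms}$ on the right edge, where $\sin\varphi$ is real and at least one. Hadamard's three-lines theorem at $\varphi=\arcsin(1/(\tau\epsilon))\ge1/(\tau\epsilon)$ gives
\[
4^{-m}\le\exp\Big(-\frac{4ms}{\pi\tau\epsilon}\Big),\qquad\text{so}\qquad
\tau\ge\frac{2s}{\pi\epsilon\ln2}\ge\frac{d^2}{300m^2s}.
\]

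\emph{Case (b).} Exchanging the axes if necessary, assume $\pi_0\le\pi_d$. The Carne--Varopoulos bound \cite{Carne,Varopoulos} states that reversible weights satisfy
\[
(\mathcal A^l)_{i,j}\le2\sqrt{\pi_j/\pi_i}\;e^{-\mathrm{dist}(i,j)^2/(2l)}.
\]
Let $t=\lfloor d^2/(12s)\rfloor$. If $t<m$, the delay term dominates in \eqref{main}. Otherwise apply a ramp of length $t$, with $k$ so large that $\mathrm{tr}(P_{k,d})\le e^s$. Iterating the averaged form of Lemma \ref{step} gives
\[
|\hat X_{k,d}|^2\le e^s\sum_{l=1}^t(\mathcal A^l)_{d,0}\,y_{k-l+1,0}^2\le2te^{-5s}\binom tm^2\le\frac14\binom tm^2,
\]
because $2t\le d^2\le e^{2s}$. The true position is $\binom tm$. Thus $\tau^m\ge\frac12\binom tm$, and $\tau\ge t/(2m)\ge d^2/(48ms)$.
\end{proof}

\section{Proof of Theorem \ref{upper}}

The following form of the consistency argument in \cite{Source} needs no assumption on the dependence between $u_k$ and the noises.

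\begin{lem}\label{cons}
Under Assumption \ref{noise}, the ESDKF with any row stochastic weights, fixed or time-varying, satisfies $E\{|\hat X_{k,i}-X_k|^2\}\le4\,\mathrm{tr}(P_{k,i})$.
\end{lem}
\begin{proof}
Since $\sum_jW_{k,i,j}=I$, the errors obey a linear recursion. Split them into the part driven by $u$ and the part driven by $(\omega,v)$. By induction, each part has second moment at most $P_{k,i}$. For the first part, the prediction step uses $E\{u_ku_k^T\}\le2I$ and $(a+b)(a+b)^T\le(1+\theta)aa^T+(1+\theta^{-1})bb^T$. For the second, each new noise is uncorrelated with the current error. In both cases the fusion step uses \eqref{ci}. The triangle inequality completes the proof.
\end{proof}

The fixed point of \eqref{esdkf} is block diagonal, being a limit of block diagonal iterates. By symmetry it suffices to treat the first axis, whose only sensor is node $0$. From now on, all vectors and matrices refer to this axis. Write $\Omega_i=P_i^{-1}$ and $\lambda=1/(1+\theta)$.

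We use \emph{scaled coordinates}, in which $x(l)$ is multiplied by $\theta^{m-l+1}$. In them,
\begin{equation}\label{scaled}
A=I+\theta J,\qquad\|A^t\|\le C(1+\theta|t|)^{m-1}\ \ (t\in\mathbb Z),\qquad Q_\theta\le16\theta I,\qquad E\{|Du_k+\omega_k|^2\}\le C\theta^2 .
\end{equation}
Returning to the original coordinates multiplies squared norms by at most $\theta^{-2m}$.

Let $S_t$ be the random walk with transition matrix $\mathcal A$, with law $\PP_i$ and expectation $\EE_i$ when started at $i$. Let $\sigma_j$ be its hitting time of $j$. For $i\ge j$,
\begin{equation}\label{lap}
\EE_i(1+\eta)^{-\sigma_j}\ge e^{-2\sqrt\eta(i-j)}\quad(\eta>0),\qquad
\EE_i(1+\eta)^{-\sigma_j}\le2e^{-\sqrt\eta(i-j)}\quad(0<\eta\le1).
\end{equation}
Indeed, let $\sinh(\kappa/2)=\sqrt\eta$ and $h_i=\cosh(\kappa(d+\frac12-i))$. Then $(\mathcal Ah)_i=(1+\eta)h_i$ for $1\le i\le d$, so the expectation equals $h_i/h_j$. This ratio lies between $e^{-\kappa(i-j)}$ and $2e^{-\kappa(i-j)}$. Finally, $\kappa\le2\sqrt\eta$ always, and $\kappa\ge\sqrt\eta$ for $\eta\le1$.

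\emph{Step 1: the reported bound.} In the original coordinates, choose a fixed $K$ such that $L=(I-KH_0)A$ is nilpotent. This is possible since $(A,H_0A)$ is observable. The optimality of the Kalman gain and $P_0\le\frac43\tilde P_0$ give
\[
\tilde P_0\le\tfrac83L\tilde P_0L^T+C\theta^{-1}I.
\]
Iterating $m$ times yields $P_0\le C\theta^{-1}I$. Thus $P_0\le CI$ in scaled coordinates.

In scaled coordinates, put $\mu_i=\min\{1,\|P_i\|^{-1}\}$. By \eqref{scaled},
\[
\|\tilde P_j\|\le\|\bar P_j\|\le(1+\theta)^3\|P_j\|+16\theta\le(1+23\theta)/\mu_j .
\]
The fusion equation gives $\mu_i\ge(1+23\theta)^{-1}\sum_ja_{i,j}\mu_j$. Hence $\mu_i\ge\mu_0\EE_i(1+23\theta)^{-\sigma_0}$, and \eqref{lap} yields
\begin{equation}\label{Pup}
P_i\le Ce^{Ci\sqrt\theta}I .
\end{equation}
This proves the bound on $\B$.

\emph{Step 2: a node with a well-conditioned bound.} We find an integer $b\asymp\theta^{-1/2}$ such that, if $b<d$, then
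\begin{equation}\label{Ob}
cI\le\Omega_b\le CI\quad\text{in scaled coordinates.}
\end{equation}
The lower bound follows from \eqref{Pup}. For the upper bound, use the original coordinates and the norms $|x|_t^2=\sum_l(x(l)/t^{m-l+1})^2$.

For every integer $t\ge m$ and every $x$, there are states $x_0=x,x_1,\dots,x_t=0$ and inputs $w_l$ with
\[
x_{l-1}=Ax_l+Dw_l,\qquad|w_l|\le C|x|_t,\qquad|x_l|_t\le C|x|_t .
\]
To see this, consider the normalized Gramian $t^{-1}\sum_{l<t}(I+J/t)^le_me_m^T(I+J^T/t)^l$. It is positive definite for each $t\ge m$ and converges to $\int_0^1e^{Jr}e_me_m^Te^{J^Tr}dr>0$. Its inverse is therefore bounded uniformly in $t$, and the minimum-energy input has the stated bounds.

For $i\ge2$ we have $\Omega_i=\sum_ja_{i,j}\bar P_j^{-1}$, where $\bar P_j\ge AP_jA^T+\theta^{-1}DD^T$. By \eqref{cs},
\begin{equation}\label{back}
\|x_{l-1}\|^2_{\Omega_i}\le\sum_ja_{i,j}\|x_l\|^2_{\Omega_j}+\theta w_l^2 .
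\end{equation}
Let $i_r=N_02^r$ and $t_r=m4^r$, with an integer $N_0\ge2$ to be chosen. For $i_r\le d$, put $\beta_r=\sup_{x\ne0}\|x\|^2_{\Omega_{i_r}}/|x|^2_{t_r}$. Since $\bar P_j\ge I$, we have $\beta_0\le C$.

Take $t=t_{r+1}$, and iterate \eqref{back} along the walk from $i_{r+1}$ until time $\min\{\sigma_{i_r},t\}$. Since $x_t=0$ and $|\cdot|_{t_r}\le4^m|\cdot|_{t_{r+1}}$,
\[
\beta_{r+1}\le C\theta t_{r+1}+C_1\PP_{i_{r+1}}(\sigma_{i_r}\le t_{r+1})\,\beta_r ,
\]
where $C_1$ does not depend on $N_0$. By \eqref{lap} with $\eta=1/t_{r+1}$, the probability is at most $2e^{1-N_0/(2\sqrt m)}$. Fix $N_0=N_0(m)$ so that this is at most $1/C_1$. Then $\beta_r\le C(1+\theta4^r)$. Choose $r$ with $1\le\theta4^r<4$, and put $b=i_r$. Then $N_0\le b\sqrt\theta\le2N_0$. The norm $|\cdot|_{t_r}$ is at most the scaled norm $|\cdot|_{1/\theta}$, so \eqref{Ob} follows.

For nodes $i\le b$, Lemma \ref{cons} and \eqref{Pup} bound the original error by $C\theta^{-2m}\le C(d/\sqrt\theta)^{2m}$. In the rest of the proof, fix $b<i\le d$, write $\sigma=\sigma_b$, and use scaled coordinates.

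\emph{Step 3: the information beyond node $b$.} By \eqref{scaled},
\begin{equation}\label{sand}
AP_jA^T\le\lambda\bar P_j\le(1+C_2\theta\|\Omega_j\|)AP_jA^T .
\end{equation}
Iterate the fusion equation until the walk hits $b$. The remainder after $t$ steps tends to zero, because $\lambda^t$ decays exponentially and $\|A^{-t}\|$ grows polynomially. The left inequality in \eqref{sand}, with \eqref{Ob} and \eqref{lap}, gives
\begin{equation}\label{decay}
\|\Omega_j\|\le C\EE_j\{\lambda^\sigma\|A^{-\sigma}\|^2\}\le C\EE_j\lambda^{\sigma/2}\le Ce^{-c\sqrt\theta(j-b)}\qquad(j\ge b).
\end{equation}
Let $Z=\EE_i\lambda^\sigma$, and let $\tilde\PP$ be the law with density $\lambda^\sigma/Z$ with respect to $\PP_i$. The right inequality in \eqref{sand}, with \eqref{Ob}, gives
\begin{equation}\label{infol}
\|x\|^2_{\Omega_i}\ge cZ\,\tilde\EE\{e^{-\Lambda}|A^{-\sigma}x|^2\},\qquad\Lambda=C_2\theta\sum_{t=1}^\sigma\|\Omega_{S_t}\| .
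\end{equation}

\emph{Step 4: the tilted walk.} Put $\nu=\lceil(i-b)/b\rceil\le d\sqrt\theta$ and $t_*=\lfloor\tilde\EE\sigma\rfloor$. We claim that, for every interval $\mathcal I$,
\begin{equation}\label{tilt}
\tilde\EE\Lambda\le C,\qquad\theta t_*\le C\nu,\qquad\tilde\EE|\theta(\sigma-t_*)|^{2m}\le C\nu^m,\qquad
\tilde\PP(\theta\sigma\in\mathcal I)\le\frac{C(1+|\mathcal I|)}{\sqrt\nu}.
\end{equation}
Up to time $\sigma$, the walk under $\tilde\PP$ is a Markov chain with transition probabilities $\lambda a_{j,l}h_l/h_j$, where $h$ is as above with $\eta=\theta$. Its expected number of visits to $j$ is largest when it starts at $j$, and is then at most $\sum_t\lambda^t(\mathcal A^t)_{j,j}$. The matrix $\mathcal A$ has eigenvalues $\cos^2(\pi l/(2d+2))$, $0\le l\le d$. Its orthonormal cosine eigenvectors have squared entries at most $2/(d+1)$. Therefore
\[
\sum_{t\ge0}\lambda^t(\mathcal A^t)_{j,j}\le\frac4{d+1}\sum_{l=0}^d\frac1{\theta+l^2/(d+1)^2}\le\frac C{\sqrt\theta},
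\]
using $d\sqrt\theta\ge1$. Summing against \eqref{decay} proves $\tilde\EE\Lambda\le C$.

Split the descent from $i$ to $b$ into $\nu$ stages of $b$ levels each, the first possibly shorter. Then $\theta\sigma=Y_1+\dots+Y_\nu$, where $Y_l/\theta$ is the duration of stage $l$. The $Y_l$ are independent under $\PP_i$ by the strong Markov property. They remain so under $\tilde\PP$ because the density factorizes. Since $\lambda e^{\theta/2}\le1$, \eqref{lap} gives $\tilde\EE e^{Y_l/2}\le e^{4N_0}$. In particular, $\tilde\PP(Y_l\le C_3)\ge1/2$ for some $C_3$.

For a full stage we also have $\tilde\PP(Y_l\ge C_3+1)\ge c$. Indeed, the untilted walk is a lazy simple random walk on $\mathbb Z$ folded onto the line. With probability at least $c$, it stays at distance less than $b$ from its starting point for $\lceil(C_3+1)/\theta\rceil\le Cb^2$ steps. The discount over these steps is at least $c$. By \eqref{lap}, so is the expected discount of the remaining descent of at most $2b$ levels.

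Thus every full stage has variance at least $c$, and all stages have uniformly bounded exponential moments. The second claim in \eqref{tilt} is immediate. The third follows from Rosenthal's inequality, and the fourth from the Berry--Esseen theorem for independent summands \cite{Petrov}; it is trivial for $\nu=1$.

\emph{Step 5: a lower bound on the information.} We show that
\begin{equation}\label{info}
\|A^{t_*}x\|^2_{\Omega_i}\ge cZ\sum_{l=1}^m\nu^{l-1}x(l)^2 .
\end{equation}
Normalize the sum to one, and put $\chi=\theta(t_*-\sigma)/\sqrt\nu$. By \eqref{tilt}, the event $\{\Lambda\le C_4,\ |\chi|\le C_4\}$ has $\tilde\PP$-probability at least $1/2$ for some $C_4$. The first component of $A^{t_*-\sigma}x$ equals
\[
p(\chi)=\sum_{l=1}^m\frac{\nu^{(l-1)/2}x(l)}{(l-1)!}\prod_{r=0}^{l-2}\Big(\chi-\frac{r\theta}{\sqrt\nu}\Big).
\]
The coefficients of $p$ arise from the unit vector $(\nu^{(l-1)/2}x(l))_l$ through a triangular map with uniformly bounded inverse. So one of them has modulus at least $c$. Writing $p(\chi)=a\prod_r(\chi-z_r)$, we get $|a|\prod_r(1+|z_r|)\ge c$. Consequently, $|p(\chi)|\ge c(m,\delta)>0$ whenever $|\chi|\le C_4$ and $\chi$ is at distance at least $\delta$ from every $\mathrm{Re}\,z_r$.

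By \eqref{tilt}, the excluded intervals have total probability at most $C(\delta+\nu^{-1/2})$. This is at most $1/4$ for a suitable $\delta=\delta(m)$ and all $\nu\ge\nu_0(m)$. Then \eqref{info} follows from \eqref{infol}. For $\nu<\nu_0$, \eqref{scaled} gives $|A^{t_*-\sigma}x|\ge c$ on the event above, and \eqref{info} follows again.

\emph{Step 6: the true error.} Extend all states, estimates and disturbances by zero to negative times. Fix $k$, and let $X^\circ_l=A^{l-k+t_*}X_{k-t_*}$ be the unforced trajectory through the true state at time $k-t_*$. By \eqref{scaled} and the triangle inequality,
\begin{equation}\label{free}
E\{|X_{k-t}-X^\circ_{k-t}|^2\}\le C(1+\theta|t-t_*|)^{2m}.
\end{equation}
At nodes $j>b$, no measurement enters and the fusion matrices sum to $I$. Hence \eqref{ci}, \eqref{cs} and \eqref{sand} give
\[
\|\hat X_{l,j}-X^\circ_l\|^2_{\Omega_j}\le\lambda\sum_{j'}a_{j,j'}\|\hat X_{l-1,j'}-X^\circ_{l-1}\|^2_{\Omega_{j'}} .
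\]
Iterate from $(k,i)$ until the walk hits $b$; the remainder vanishes as in Step 3. Node $b$ has mean square error at most $C$, by Lemma \ref{cons} and \eqref{Ob}. Using \eqref{Ob}, \eqref{free} and \eqref{tilt}, we obtain
\[
E\{\|\hat X_{k,i}-X^\circ_k\|^2_{\Omega_i}\}\le CZ\,\tilde\EE(1+\theta|\sigma-t_*|)^{2m}\le CZ\nu^m .
\]
Write $\hat X_{k,i}-X_k^\circ=A^{t_*}x$ and compare with \eqref{info}. The exponentially small factor $Z$ cancels, leaving $E\{x(l)^2\}\le C\nu^{m-l+1}$. Since $|A^{t_*}e_l|\le C\nu^{l-1}$, it follows that $E\{|\hat X_{k,i}-X_k^\circ|^2\}\le C\nu^{2m-1}$. By \eqref{free} with $t=0$, the scaled mean square error is at most $C\nu^{2m}$. In the original coordinates, it is at most $C(\nu/\theta)^{2m}\le C(d/\sqrt\theta)^{2m}$. \hfill$\square$

\section{Proofs of Corollary \ref{front} and Proposition \ref{switch}}

\begin{proof}[Proof of Corollary \ref{front}]
By Theorem \ref{upper}, $\ln(d+\B)\le C_5(\ln d+d\sqrt\theta)$ for $d^{-2}\le\theta\le1$. For (i), take $\sqrt\theta=\min\{1,s/(2C_5d)\}$. If $C_0$ is large enough, then $\theta\ge d^{-2}$ and $\B\le e^s$. Theorem \ref{upper} gives the upper bound on $\M$, and Theorem \ref{lower} gives the matching lower bound.

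In (ii), Theorem \ref{upper} bounds $\M^{1/(2m)}$ by $Cd/\sqrt\theta$ and $\ln(d+\B)$ by $Cd\sqrt\theta$. Their product is at least $cd^2$ by Theorem \ref{lower}, so both bounds are tight.

The first claim in (iii) is immediate from \eqref{main}. For the second, either $\M\ge d^{4m}$, or $\ln(d+\B)\le(\gamma+4m+1)\ln d$ and \eqref{main} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{switch}]
Consider one axis. If $\Pi_k$ sends $i$ to $j$, then $P_{k,i}\le(1-1/d)^{-1}\tilde P_{k,j}$. Following the permutations backward from $(k,i)$ gives a route of period $2(d+1)$ that visits both ends of the line. For large $k$, its last $2m(d+1)$ steps contain $m$ position measurements spaced $2(d+1)$ apart.

Over these steps, the factors $(1+\theta)/(1-1/d)$ have product at most $C$. An ordinary Riccati step $\mathcal R$ is monotone and satisfies $\mathcal R(\rho P)\le\rho\mathcal R(P)$ for $\rho\ge1$. Hence $P_{k,i}$ is at most $C$ times the covariance of an ordinary Kalman filter along the route, with white process noise of covariance $Q_\theta$.

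Whatever its initial value, that covariance is at most the error covariance of the estimator that fits an unforced trajectory through the $m$ measurements. In the scaled coordinates \eqref{scaled}, the measurement noise and the accumulated process noise have variance at most $C$. The fit is a polynomial interpolation with spacing $2(d+1)\theta\in[2,3]$, so its coefficients are bounded. Thus $P_{k,i}\le CI$ in scaled coordinates, and $\B\le Cd^{2m}$. The delay bound and Lemma \ref{cons} give $(d/m)^{2m}\le\M\le4\B$.
\end{proof}

\end{document}
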